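# Limits of Kernel Mirror Prox: A Müntz Dichotomy for Kernel DRO with Linear Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel mirror prox (KMP) solves distributionally robust optimization (DRO) over a maximum mean discrepancy (MMD) ball in few iterations, with no convexity assumption in the uncertain variable. We ask whether this iteration bound can be improved to a polynomial running time. We consider $n$ data points in a Euclidean ball of radius $R$ and arbitrary dimension, the ambiguity radius $c/\sqrt n$ with $c>1$, and any radial kernel, i.e., a nonconstant mixture of the Gaussians $e^{-\gamma|x-x'|^2}$. For a linear loss with range $[-1,1]$, the answer depends on the Müntz sum $\sum1/\gamma$ over the positive scales of the mixture. If it diverges, as for Laplace and Matérn kernels, the sample mean approximates the worst-case risk with an error that vanishes as $n\to\infty$, uniformly in the dimension. If it converges, as for Gaussian kernels and their finite mixtures, then for every $\eta\in(0,1)$ and all large $R$, no polynomial-time algorithm can distinguish a worst-case risk at most $-1+\eta$ from one at least $1-\eta$, unless $\mathsf{NP}\subseteq\mathsf{P/poly}$. When the loss is plus or minus the distance to an affine subspace, some constant accuracy is unattainable for every radial kernel and every $R$, unless $\mathsf{NP}\subseteq\mathsf{BPP}$. For Gaussian kernels and large $R$, it follows that the output of KMP is hard to approximate, although polynomially many iterations suffice.

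## 1 INTRODUCTION

Lifting a learning problem to the space of probability measures often makes it convex. A prominent example is kernel DRO (Staib and Jegelka, 2019; Zhu et al., 2021),
$$
\min_{\theta\in\Theta}Z(\theta),\qquad Z(\theta)=\sup_{\operatorname{MMD}(\mu,\hat\mu)\le\epsilon}\mathbb E_\mu\, l(\theta;x),\tag{1}
$$
where $\hat\mu$ is the empirical distribution of $n$ data points. Dvurechensky and Zhu (2024) write (1) as a saddle-point problem between a function and a measure. They introduce KMP to solve it and state an $O(1/N)$ guarantee after $N$ iterations. The loss may be nonconvex in $x$, which they contrast with the intractability of Wasserstein DRO for such losses.

Each KMP iteration updates a measure on a continuous domain, and that paper leaves the errors of implementing this update to future work. Dellaporta et al. (2026) likewise point out that the exact dual of (1) does not by itself give an efficient algorithm. One would expect an efficient implementation at least for linear or concave losses. For these, the Wasserstein worst-case risk is a finite convex program (Mohajerin Esfahani and Kuhn, 2018). We show that, under standard complexity assumptions, this expectation is false.

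The closest hardness results in the literature concern other problems. Bertsimas and Popescu (2005) prove that optimal probability bounds under prescribed moments are NP-hard to compute. Luo et al. (2023) prove that the mode of a kernel density estimate is NP-hard to find for the box kernel, and they leave smooth kernels open. In (1), the ball constrains infinitely many moments, each only approximately, and the input already supplies a feasible distribution.

Our contributions are listed below. All of them concern a Euclidean ball of radius $R$, unrestricted dimension, and $\epsilon=c/\sqrt n$ with $c>1$.

1. We classify all radial kernels for linear losses (Theorem 4.1). If the Müntz sum of the kernel diverges, the sample mean is asymptotically exact. If it converges, the worst-case risk is hard to approximate on essentially its whole range once $R$ is large, assuming $\mathsf{NP}\not\subseteq\mathsf{P/poly}$.
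2. We show that changing the radial kernel does not help beyond linear losses (Theorem 4.2). For every such kernel and every $R$, a concave 1-Lipschitz loss already has a hard constant gap, assuming $\mathsf{NP}\not\subseteq\mathsf{BPP}$.
3. We apply the classification to KMP (Section 5). For a Gaussian kernel, a bilinear loss and large $R$, its iteration count is polynomial. Under the assumption in item 1, however, no efficient method has a worst-case guarantee noticeably better than that of a decision that ignores the data.

## 2 PRELIMINARIES

**Notation.** We write $|\cdot|$ for the Euclidean norm and $B=\{x\in\mathbb R^d:|x|\le R\}$. All distributions are supported on $B$. For a polynomial $Q$, $\|Q\|_1$ is the sum of the absolute values of its coefficients. This norm is submultiplicative. Proofs are in the appendix.

### 2.1 Radial Kernels and Their Features

A *radial kernel* is a function
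$$
k(x,x')=\int_{[0,\infty)}e^{-\gamma|x-x'|^2}\,d\pi(\gamma),
$$
where $\pi\ne\delta_0$ is a probability measure. Up to scaling, these are all the nonconstant continuous functions of $|x-x'|$ that are positive definite in every dimension (Schoenberg, 1938). The MMD is defined by
$$
\operatorname{MMD}(\mu,\mu')^2=\iint k\,d(\mu-\mu')\,d(\mu-\mu').
$$
If $\operatorname{MMD}_\gamma$ denotes the MMD of the Gaussian kernel with scale $\gamma$, then $\operatorname{MMD}^2=\int\operatorname{MMD}_\gamma^2\,d\pi$. Expanding $e^{2\gamma\langle x,x'\rangle}$ gives a sum over multi-indices,
$$
\operatorname{MMD}_\gamma(\mu,\mu')^2=\sum_\alpha\frac{(2\gamma)^{|\alpha|}}{\alpha!}\Big(\int x^\alpha e^{-\gamma|x|^2}d(\mu-\mu')\Big)^2.\tag{2}
$$
Let $\Gamma=\operatorname{supp}\pi\setminus\{0\}$. The *Müntz sum* of $k$ is
$$
\Sigma(k)=\sum_{\gamma\in\Gamma}\frac1\gamma\in(0,\infty].
$$

**Example 2.1.** The sum is finite for a Gaussian kernel and for the finite mixtures of Gaussians used in generative modeling (Li et al., 2015). It is infinite for Laplace, Matérn and inverse multiquadric kernels, whose mixing measures have densities.

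### 2.2 The Computational Problem

Fix $k$, $R>0$ and $c>1$. The input is a list of $n$ rational points in $B\subset\mathbb R^d$, with $n$ and $d$ arbitrary. For a loss $l$, we want to approximate
$$
V=\sup\big\{\mathbb E_\mu l:\operatorname{MMD}(\mu,\hat\mu)\le c/\sqrt n\big\}.
$$
This includes the radius $(1+\sqrt{2\log(1/\delta)})/\sqrt n$ used by Dvurechensky and Zhu (2024).

**Definition 2.2.** Let $g_0<g_1$. Consider randomized polynomial-time algorithms that distinguish $V\le g_0$ from $V\ge g_1$ with probability at least $2/3$. The gap $(g_0,g_1)$ is *hard* if the existence of such an algorithm implies $\mathsf{NP}\subseteq\mathsf{P/poly}$. It is *uniformly hard* if it implies $\mathsf{NP}\subseteq\mathsf{BPP}$.

The first notion lets us treat every $\pi$ without computability assumptions.

## 3 HIDING A WITNESS FROM THE KERNEL

Given a Boolean circuit, we build a population distribution $\mu_0$. A satisfying assignment will yield a second distribution that is extremely close to $\mu_0$ in MMD but has a larger risk. Without such an assignment, no nearby distribution will have a noticeably larger risk.

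### 3.1 Transcripts with Identical Marginals

Write the circuit with NAND gates, add a wire $o$ that computes the negated output, and introduce a variable over $\mathbb F_2$ for every wire. Add a further variable $y_0$. Each gate with inputs $i_1,i_2$ and output $i_3$ gives the equation
$$
y_{i_1}y_{i_2}+y_{i_3}+y_0=0.\tag{3}
$$
We also impose (3) for the triple $(o,o,0)$, which forces $y_o=0$. The vector $y=0$ always solves this system. A solution with $y_0=1$ exists exactly when the circuit is satisfiable.

Put $L=81$ and split each variable into shares, $y_i=\sum_{p=1}^Ly_{i,p}$. For each equation take a separate $L\times L$ grid graph with one bit on every edge. At vertex $(p,q)$ impose the *check*
$$
\sum_{\text{edges at }(p,q)}(\text{edge bit})=y_{i_1,p}\,y_{i_2,q}+\mathbf 1_{p=q}\,(y_{i_3,p}+y_{0,p}).\tag{4}
$$
A *transcript* $u\in\{\pm1\}^M$ lists all shares and edge bits, with a bit $b$ written as $(-1)^b$. It is *valid* if it passes every check. We append constant bits so that $M$ is a sufficiently large power of two. There are at most $M$ checks, each involving at most eight bits. The first $L$ coordinates of $u$ are the shares of $y_0$, denoted $\sigma_1,\dots,\sigma_L$.

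For a solution $y$, let $w_y$ be the following law on valid transcripts. Draw the shares uniformly subject to their sums, and then draw the edge bits uniformly subject to (4).

**Lemma 3.1.** (i) If the circuit is unsatisfiable, every valid transcript has $\sigma_1\cdots\sigma_L=1$. (ii) The marginal of $w_y$ on any $L-1$ coordinates is the same for all solutions $y$.

This construction is a variant of the private circuits of Ishai et al. (2003), with parity constraints in the style of Tseitin (1968). Broadbent and Grilo (2022) use witnesses with simulable marginals to prove hardness of a quantum marginal problem. Our remaining task is to make a fixed kernel enforce the checks while the loss reads $y_0$.

### 3.2 Embedding Transcripts in the Ball

The kernel enters the construction through one assumption.

**Assumption 3.2.** We are given a law $\omega$ of a pair $(\sigma,t)\in\{\pm1\}\times[t_{\min},t_{\max}]$, with $t_{\min}>0$, such that
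$$
\mathbb E_\omega\big[\sigma e^{-\gamma t}\big]=0\qquad\text{for all }\gamma\in\Gamma.
$$
We are also given a rational $a$ with $a^2+80t_{\max}<R^2$.

Put $\vartheta=\mathbb E_\omega\sigma$. Let $\omega_M$ be obtained by rounding $\sqrt t$ down to a multiple of $M^{-3}$ and rounding the probabilities to multiples of $2^{-M}$ that sum to one.

We work in dimension $d=1+M+160M^3$ and write $x=(x_1,v,z)$. Here $v\in\mathbb R^M$, and $z$ consists of blocks $z_p^+,z_p^-\in\mathbb R^{M^3}$ for $p=2,\dots,L$. For a solution $y$, define $\mu_y$ by three steps.

1. Draw $(\sigma_p,t_p)\sim\omega_M$ and a uniform index $j_p\in[M^3]$ for $p=2,\dots,L$, all independently.
2. Draw $u$ from $w_y$ conditioned on $\sigma_2,\dots,\sigma_L$.
3. With $e_j$ the standard basis vectors, set
$$
x_1=-a\sigma_1,\qquad v=M^{-2}u,\qquad z_p^{\sigma_p}=\sqrt{t_p}\,e_{j_p},\qquad z_p^{-\sigma_p}=0.
$$

These points lie in $B$ for large $M$. Given $\omega_M$, we can sample $\mu_0$ in polynomial time, because (4) is linear in the edge bits. Since $\sigma_1=(-1)^{y_0}\sigma_2\cdots\sigma_L$,
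$$
\mathbb E_{\mu_y}x_1=-(-1)^{y_0}a\,\vartheta^{80}+o(1).\tag{5}
$$
From now on, $C$, $O(\cdot)$ and $o(1)$ refer to $M\to\infty$. They may depend on the fixed parameters, but not on the circuit or on the distributions $\mu$ considered.

**Lemma 3.3 (Closeness).** Under Assumption 3.2, $\operatorname{MMD}(\mu_y,\mu_0)\le CM^{-120}$ for every solution $y$.

Two independent copies of a block are almost always orthogonal. The kernel then sees the block only through $e^{-\gamma t}$, which Assumption 3.2 makes uncorrelated with $\sigma$. The weak sensitivity of the MMD to high moments in high dimension is known from two-sample testing (Yan and Zhang, 2023).

For the converse, we need $t$ to be nearly a function of $\sigma$. Fix reference values $t_+,t_-\in[t_{\min},t_{\max}]$ and a compact interval $I\subset(0,\infty)$, possibly a single point, with $\pi(I)>0$. Define
$$
\xi=\sup_{\gamma\in I}\max\Big\{\mathbb E_\omega e^{\gamma(t_\sigma-t)}-1,\ \mathbb E_\omega\big[e^{\gamma(t_\sigma-t)}(t-t_\sigma)^2\big]\Big\}.
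$$
Let $A$ be any upper bound on $R^2-a^2-80\min\{t_+,t_-\}$. For $x\in B$, put $U=M^2v$, let $\sigma=\sigma(x)$ be the signs of $U_1,\dots,U_L$, and set
$$
J(x)=\sum_{p=2}^L\sum_{\pm}\Big(|z_p^\pm|^2-t_\pm\frac{1\pm U_p}{2}\Big)^2.
$$

**Lemma 3.4 (Rigidity).** Suppose that Assumption 3.2 holds, $\xi\le1$, and the circuit is unsatisfiable. There is a set $G\subset B$ on which $U_p=\sigma_p+O(1/M)$ for $p\le L$ and $x_1=-a\sigma_1+O(1/M)$, with the following property. If $\operatorname{MMD}(\mu,\mu_0)\le(1+c)M^{-117}$, then $\mu(G)=1-o(1)$ and
$$
\int J\,d\mu\le C_0\xi+o(1),\qquad\Big|\int_G\psi(\sigma)\,d\mu-\int\psi(\sigma)\,d\mu_0\Big|\le C_0\sqrt\xi+o(1)
$$
for every $\psi:\{\pm1\}^L\to[-1,1]$. The constant $C_0$ depends only on $\max I$ and $A$.

The exponents leave room because, when $\sigma_1\cdots\sigma_L=1$, every function of $\sigma$ is a polynomial of degree at most $40$. Telling $y_0=0$ from $y_0=1$ requires all $81$ shares.

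## 4 HARDNESS OF KERNEL DRO

We can now state the main result.

**Theorem 4.1 (Dichotomy for linear losses).** Let $k$ be a radial kernel, $c>1$, and $l(x)=x_1/R$.

(a) Suppose $\Sigma(k)=\infty$. For every $R>0$ there is a sequence $\delta_n\to0$, depending only on $k,R,c$, such that
$$
0\le V-\mathbb E_{\hat\mu}l\le\delta_n
$$
for every dimension and every data set.

(b) Suppose $\Sigma(k)<\infty$. For every $\eta\in(0,1)$ there is $R_0=R_0(k,\eta)$ such that the gap $(-1+\eta,\,1-\eta)$ is hard for every $R\ge R_0$.

(c) For a Gaussian kernel with rational scale, the gap in (b) is uniformly hard. Moreover, for every $R>0$ some gap $(-g,g)$ with $g>0$ is uniformly hard.

Since $V\in[-1,1]$, the gap in (b) cannot be widened beyond $\eta$. For example, any efficient algorithm that returns a valid upper bound on $V$ must return at least $1-\eta$ on some inputs with $V\le-1+\eta$, unless $\mathsf{NP}\subseteq\mathsf{P/poly}$.

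Part (a) might suggest replacing the Gaussian by a Laplace or Matérn kernel. The next result shows that this does not restore tractability for concave or convex losses.

**Theorem 4.2 (Every radial kernel).** Let $k$ be a radial kernel, $R>0$ and $c>1$. Let $l=-\operatorname{dist}(\cdot,E)$, where the affine subspace $E$ is part of the input. Then there are constants $g_0<g_1$ such that $(g_0,g_1)$ is uniformly hard. The same holds for $l=\operatorname{dist}(\cdot,E)$.

**Remark 4.3 (Comparison with Wasserstein DRO).** For a concave loss and data $x^1,\dots,x^n$, Jensen's inequality reduces the worst-case risk over a $p$-Wasserstein ball to the convex program
$$
\max\Big\{\tfrac1n\textstyle\sum_il(\tilde x^i):\ \tilde x^i\in B,\ \tfrac1n\sum_i|\tilde x^i-x^i|^p\le\epsilon^p\Big\}.
$$
This covers both $x_1/R$ and $-\operatorname{dist}(\cdot,E)$. The hardness above therefore comes from the kernel ambiguity set.

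## 5 CONSEQUENCES FOR KERNEL MIRROR PROX

Consider (1) with $\Theta=[0,1]$ and $l(\theta;x)=\theta x_1/R$. This problem meets the assumptions of Dvurechensky and Zhu (2024, Section 5). Their algorithm applies mirror prox to
$$
F(\theta,f,\mu,h)=\mathbb E_{\hat\mu}f+\epsilon\langle h,f\rangle+\mathbb E_\mu[l(\theta;x)-f(x)],
$$
where $f$ and $h$ belong to the reproducing kernel Hilbert space of $k$ and $\|h\|\le1$. We start it from $\theta=0$, $f=h=0$ and the uniform distribution on $B$, with step size $1/16$. Let $\bar\theta_N$ be its averaged decision after $N$ exact iterations. We first make the dependence of their bound on $d$ and $\epsilon$ explicit, at the price of a logarithm.

**Proposition 5.1.** Suppose $\int\gamma\,d\pi<\infty$, $\epsilon\in(0,1]$ and $N\ge2$. Then
$$
Z(\bar\theta_N)-\min_\Theta Z\le C\,\frac{\epsilon^{-2}+d\log(N/\epsilon)}{N},
$$
where $C$ depends only on $k$ and $R$.

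**Corollary 5.2.** Let $\Sigma(k)<\infty$, $\eta\in(0,1)$, $R\ge R_0(k,\eta)$ and $\epsilon=c/\sqrt n$. Unless $\mathsf{NP}\subseteq\mathsf{P/poly}$, no randomized polynomial-time algorithm does either of the following on all inputs with probability at least $2/3$:

(i) return $\theta\in[0,1]$ with $Z(\theta)-\min_\Theta Z<(1-\eta)/2$;

(ii) when also $\int\gamma\,d\pi<\infty$, compute $\bar\theta_N$ for $N=(n+d)^2$ to additive error $0.49$.

For a Gaussian kernel with rational scale, the conclusion holds unless $\mathsf{NP}\subseteq\mathsf{BPP}$.

The constant decision $\theta=1/2$ always has suboptimality at most $1/2$, so the threshold in (i) is optimal up to $\eta/2$. Both statements apply to every representation of the measure iterates, including particles, Langevin sampling and neural networks.

## 6 DISCUSSION

The iteration bound of KMP cannot in general be turned into a polynomial running time, even for losses that are easy in Wasserstein DRO. For linear losses on large balls, a radial kernel either leaves the empirical risk asymptotically unchanged or makes the robust risk essentially impossible to approximate. The Müntz sum decides which case occurs.

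These are worst-case, asymptotic statements. The hard instances have growing dimension, $n$ is a very large polynomial in $d$, and the gap in Theorem 4.2 is a very small constant. We did not optimize these quantities. For non-Gaussian kernels with $\Sigma(k)<\infty$, we have not settled the linear case when $R$ is small. It also remains to identify conditions on the data under which the measure step of KMP can be implemented efficiently.

## A ANALYSIS OF THE CONSTRUCTION IN SECTION 3

### A.1 Proof of Lemma 3.1

Sum (4) over the vertices of one grid. Every edge appears twice, so the sum is equation (3) for the variables $y_i=\sum_py_{i,p}$. This proves (i). Conversely, if (3) holds, the right-hand sides of (4) sum to zero. Since the grid is connected, the admissible edge vectors then form a nonempty coset of its cycle space. Hence $w_y$ is well defined.

For (ii), it suffices to show that a product $\chi$ of at most $L-1$ coordinates of $u$ has the same mean for all $y$. Assign to a share $y_{i,p}$ the index $p$, to an edge within row $p$ the index $p$, and to an edge within column $q$ the index $q$. Let $K\subsetneq[L]$ be the set of indices assigned to the coordinates in $\chi$.

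Condition on all shares. The edge vectors of different grids are then independent. Consider the edges of one grid that occur in $\chi$. The cuts are the orthogonal complement of the cycle space. So if these edges do not form a cut, the conditional mean of $\chi$ is zero.

Suppose they form the cut defined by a vertex set $X$. The rows and columns with index outside $K$ contain none of these edges, and their union is connected. This union therefore lies on one side of the cut. Replacing $X$ by its complement if necessary, we have $X\subseteq K\times K$. The sum of the cut's edge bits equals the sum of the right-hand sides of (4) over $X$, which involves only shares with index in $K$.

Thus the conditional mean of $\chi$ is a fixed function of the shares with index in $K$. Because $K\ne[L]$, these shares are independent uniform bits for every $y$. ∎

### A.2 Proof of Lemma 3.3

Fix $\gamma\in\Gamma$. All constants below are independent of $\gamma$. For large $M$, the law $\omega_M$ is supported on $t\ge t_{\min}/2$, where $e^{-\gamma t}$ is $(2/t_{\min})$-Lipschitz. Hence
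$$
\big|\mathbb E_{\omega_M}[\sigma e^{-\gamma t}]\big|\le CM^{-3},\qquad\alpha_0:=\mathbb E_{\omega_M}e^{-\gamma t}\le e^{-\gamma t_{\min}/2}.
$$
Let $\vartheta_M=\mathbb E_{\omega_M}\sigma$. Under $\mu_y$, the transcript has density $\prod_{p\ge2}(1+\vartheta_M\sigma_p)$ with respect to $w_y$. Given the transcript, the blocks $z_p=(z_p^+,z_p^-)$ are independent. With $\Delta=w_y-w_0$, we obtain
$$
\operatorname{MMD}_\gamma(\mu_y,\mu_0)^2=\sum_{u,u'}\Delta(u)\Delta(u')\,e^{-\gamma a^2(\sigma_1-\sigma_1')^2}\prod_{i=1}^M\big(1-\beta+\beta\mathbf 1_{u_i=u_i'}\big)\prod_{p=2}^L\mathcal K(\sigma_p,\sigma_p').\tag{6}
$$
Here $\beta=1-e^{-4\gamma M^{-4}}\le4\gamma M^{-4}$ and
$$
\mathcal K(\sigma,\sigma')=(1+\vartheta_M\sigma)(1+\vartheta_M\sigma')\,\mathbb E\big[e^{-\gamma|z_p-z_p'|^2}\,\big|\,\sigma,\sigma'\big].
$$
The vectors $z_p,z_p'$ are orthogonal unless $j_p=j_p'$, which has probability $M^{-3}$. Therefore $\mathcal K(\sigma,\sigma')=\alpha(\sigma)\alpha(\sigma')+O(M^{-3})$, where for $s=\pm1$
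$$
\alpha(s)=2\,\mathbb E_{\omega_M}\big[e^{-\gamma t}\mathbf 1_{\sigma=s}\big]=\alpha_0+s\,\mathbb E_{\omega_M}[\sigma e^{-\gamma t}].
$$
So $\mathcal K=\alpha_0^2+\mathcal R$ with $|\mathcal R|\le CM^{-3}$.

Expand the two products in (6). Index each term by the set $X\subseteq[M]$ of factors $\beta\mathbf 1_{u_i=u_i'}$ and the set $Y\subseteq\{2,\dots,L\}$ of factors $\mathcal R$. For fixed $u'$, such a term depends on at most $1+|X|+|Y|$ coordinates of $u$. By Lemma 3.1(ii), its contribution vanishes unless $|X|+|Y|\ge80$.

For every integer $r\ge0$, a union bound gives $\sum_{|X|\ge r}\beta^{|X|}(1-\beta)^{M-|X|}\le(M\beta)^r$. Since $\sum_u|\Delta(u)|\le2$,
$$
\operatorname{MMD}_\gamma^2\le4\sum_Y(CM^{-3})^{|Y|}(\alpha_0^2M\beta)^{80-|Y|}=4\big(CM^{-3}+\alpha_0^2M\beta\big)^{80}.
$$
Finally, $\alpha_0^2M\beta\le4\gamma e^{-\gamma t_{\min}}M^{-3}\le CM^{-3}$. The scale $\gamma=0$ contributes nothing, so integrating over $\pi$ gives $\operatorname{MMD}^2\le CM^{-240}$. ∎

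### A.3 Proof of Lemma 3.4

Since $\pi(I)>0$, some $\gamma\in I$ satisfies $\operatorname{MMD}_\gamma(\mu,\mu_0)\le CM^{-117}$. Put $\bar W(x)=e^{\gamma(R^2-|x|^2)}$, so that $1\le\bar W\le C$ on $B$. By (2), every polynomial $Q$ of degree at most $40$ satisfies
$$
\Big|\int Q\bar W\,d(\mu-\mu_0)\Big|\le C\|Q\|_1M^{-117}.\tag{7}
$$

**Step 1: the checks are enforced.** For each check $\mathcal C$, let $\chi_{\mathcal C}$ be the multilinear polynomial in at most eight variables that equals $1$ on the sign vectors violating $\mathcal C$ and $0$ on the others. Define
$$
P(x)=\sum_{i=1}^M(U_i^2-1)^2+\sum_{\mathcal C}\chi_{\mathcal C}(U)^2+(x_1+aU_1)^2,\qquad G=\{x\in B:P(x)\le M^{-2}\}.
$$
As a polynomial in $x$, $P$ has degree at most $16$ and $\|P\|_1\le CM^{33}$. It is nonnegative and vanishes on the support of $\mu_0$. By (7), $\int P\,d\mu\le CM^{-84}$. Markov's inequality gives
$$
\mu(G^c)\le CM^{-82}.\tag{8}
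$$
For $x\in G$, let $u=\operatorname{sign}U$. Then $|U_i-u_i|\le1/M$ for all $i$, so $x_1=-a\sigma_1+O(1/M)$ and $|v|^2=O(M^{-3})$. Also $\chi_{\mathcal C}(u)=\chi_{\mathcal C}(U)+O(1/M)=O(1/M)$. Since $\chi_{\mathcal C}(u)\in\{0,1\}$, the transcript $u$ is valid for large $M$. Lemma 3.1(i) now gives $\sigma_1\cdots\sigma_L=1$ on $G$.

**Step 2: the weighted law of $\sigma$ is determined.** When $\sigma_1\cdots\sigma_L=1$, each monomial in $\sigma$ equals the complementary monomial. Hence any $\psi$ with $|\psi|\le1$ agrees on this set with a multilinear polynomial of degree at most $40$ and bounded coefficients.

Let $Q(x)$ be that polynomial evaluated at $U_1,\dots,U_L$. Then $\|Q\|_1\le CM^{80}$, and $|Q|\le CM^{80}$ on $B$. Moreover, $Q=\psi(\sigma)$ on the support of $\mu_0$, and $Q=\psi(\sigma)+O(1/M)$ on $G$. By (7) and (8),
$$
\int_G\psi(\sigma)\bar W\,d\mu-\int\psi(\sigma)\bar W\,d\mu_0=O(M^{-37}+M^{-2}+M^{-1})=o(1).\tag{9}
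$$

**Step 3: the weight can be removed.** Put
$$
r(\sigma)=a^2+\sum_{p\ge2}t_{\sigma_p}\in[R^2-A,R^2],\qquad W(x)=e^{\gamma(r(\sigma)-|x|^2)}.
$$
Then $e^{-\gamma A}\bar W\le W\le\bar W$. Under $\mu_0$ we have $W\le\prod_pe^{\gamma(t_{\sigma_p}-t_p)}$ and $J=\sum_p(t_p-t_{\sigma_p})^2$. Independence of the pairs $(\sigma_p,t_p)$ gives
$$
\int W\,d\mu_0\le(1+\xi)^{80}+o(1),\qquad\int WJ\,d\mu_0\le80\,\xi(1+\xi)^{79}+o(1).
$$
The polynomial $J$ has degree $4$ and $\|J\|_1\le CM^6$. Applying (7) to $1$ and to $J$ yields
$$
\int\bar W\,d\mu\le C_0+o(1),\qquad\int\bar WJ\,d\mu\le C_0\xi+o(1),\tag{10}
$$
where $C_0$ depends only on $\max I$ and $A$. Since $\bar W\ge1$, this proves the bound on $\int J\,d\mu$.

On $G$ we have $\big||x|^2-r(\sigma)\big|\le\sqrt{160J}+O(1/M)$. Using $|e^s-1|\le|s|\max\{1,e^s\}$, we get
$$
|W-1|\le\gamma\bar W\big(\sqrt{160J}+O(1/M)\big).
$$
By Cauchy–Schwarz and (10), $\int_G|W-1|\,d\mu\le C_0\sqrt\xi+o(1)$ after enlarging $C_0$. The same bound holds for $\mu_0$, which is supported in $G$.

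Finally, (9) applied to the function $\psi(\sigma)e^{\gamma(r(\sigma)-R^2)}$ gives $\int_G\psi W\,d\mu=\int\psi W\,d\mu_0+o(1)$. Replacing $W$ by $1$ on both sides and doubling $C_0$ completes the proof. ∎

## B PROOFS OF THE RESULTS IN SECTION 4

### B.1 From Populations to Data Sets

**Lemma B.1.** Let Assumption 3.2 hold and let $g_0<g_1$. Suppose that for all large $M$:

- if $y$ is a solution with $y_0=1$, then $\mathbb E_{\mu_y}l\ge g_1$;
- if the circuit is unsatisfiable, then $\mathbb E_\mu l\le g_0$ whenever $\operatorname{MMD}(\mu,\mu_0)\le(1+c)M^{-117}$.

Then $(g_0,g_1)$ is hard. It is uniformly hard if $\omega_M$ can be computed in time polynomial in $M$.

*Proof.* Draw $n=M^{236}$ independent points from $\mu_0$. The ambiguity radius is $cM^{-118}$. Since $k(x,x)=1$, we have $\mathbb E\operatorname{MMD}(\hat\mu,\mu_0)^2\le1/n$.

Let $c'=(1+c)/2$. With probability at least $p_0=1-(c')^{-2}>0$, we have $\operatorname{MMD}(\hat\mu,\mu_0)\le c'M^{-118}$. By Lemma 3.3, the ambiguity set then contains every $\mu_y$ once $M$ is large. A satisfiable circuit thus gives $V\ge g_1$ with probability at least $p_0$.

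With probability at least $1-M^{-2}$, we have $\operatorname{MMD}(\hat\mu,\mu_0)\le M^{-117}$. In that event an unsatisfiable circuit gives $V\le g_0$.

Take a distinguishing algorithm and reduce its error to $o(1)$ by majority vote. It accepts satisfiable circuits with probability at least $p_0-o(1)$ and unsatisfiable ones with probability $o(1)$. A constant number of repetitions decides satisfiability with bounded error.

The only possibly nonuniform ingredient is $\omega_M$, which has polynomial size and depends only on $M$. Randomness can be absorbed into polynomial advice (Adleman, 1978). ∎

### B.2 Proof of Theorem 4.1(a)

The lower bound holds because $\hat\mu$ is feasible. For the upper bound, take any pairs $\mu_m,\mu_m'$, in arbitrary dimensions, with $\operatorname{MMD}(\mu_m,\mu_m')\to0$. It suffices to show that the difference of their first-coordinate means tends to zero. Define the entire functions
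$$
\Phi_m(\zeta)=\int x_1e^{-\zeta|x|^2}\,d(\mu_m-\mu_m').
$$
They satisfy $|\Phi_m(\zeta)|\le2Re^{|\zeta|R^2}$ everywhere, and $|\Phi_m|\le2R$ on $\operatorname{Re}\zeta\ge0$. Keeping one term of (2) gives $\int2\gamma\,\Phi_m(\gamma)^2d\pi\to0$.

By Montel's theorem, every subsequence has a further subsequence converging locally uniformly to an entire function $\Phi$. By Fatou's lemma and continuity, $\Phi$ vanishes on $\Gamma$.

If $\Gamma$ has a finite accumulation point, then $\Phi\equiv0$. Otherwise $\Sigma(k)=\infty$ implies $\sum_{\gamma\in\Gamma}\gamma/(1+\gamma^2)=\infty$. This violates the Blaschke condition for the zeros of a nonzero bounded analytic function on the right half-plane, so again $\Phi\equiv0$. Hence $\Phi_m(0)\to0$. ∎

### B.3 Proof of Theorem 4.1(b) and (c)

We use a special case of the Remez-type inequality of Borwein and Erdélyi (1997). If $0=\lambda_0<\lambda_1<\cdots$ and $\sum_{i\ge1}1/\lambda_i<\infty$, there is a constant $C$ such that every finite sum $g(t)=\sum_ic_ie^{-\lambda_it}$ satisfies
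$$
\sup_{t\ge1}|g(t)|\le C\sup_{0\le t\le1}|g(t)|.\tag{11}
$$
Finite sequences are covered by extending them.

**The law $\omega$.** Since $\Sigma(k)<\infty$, we can write $\Gamma=\{\gamma_1<\gamma_2<\cdots\}$, and $\gamma_1$ is an atom of $\pi$. Fix $S>0$ and $T>1$. Applying (11) with exponents $\gamma_i-\gamma_2$, $i\ge2$, gives
$$
|h(T)|\le Ce^{-\gamma_2T}\sup_{[0,1]}|h|\qquad\text{for }h\in\operatorname{span}\{e^{-\gamma_it}:i\ge2\},
$$
with $C$ independent of $T$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu_T$ on $[0,1]$, of total variation at most $Ce^{-\gamma_2T}$, such that $\delta_T-\nu_T$ annihilates $e^{-\gamma_it}$ for all $i\ge2$. If $\Gamma=\{\gamma_1\}$, put $\nu_T=0$. The measure $\delta_{1+S}-e^{-\gamma_1S}\delta_1$ annihilates $e^{-\gamma_1t}$.

From each of these two signed measures, independently draw a point according to the normalized absolute value, and record the sign of the measure there. Let $t$ be the sum of the two points and $\sigma$ the product of the two signs. Then $\mathbb E[\sigma e^{-\gamma t}]$ is proportional to the product of the two Laplace transforms, so it vanishes on $\Gamma$. This defines $\omega$, with $t_{\min}=1$ and $t_{\max}=1+S+T$.

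Choose $I=\{\gamma_1\}$, $t_+=1+S+T$ and $t_-=1+T$. We have $t=t_\sigma$ unless the point drawn from $\delta_T-\nu_T$ lies in $[0,1]$. That event has probability at most $Ce^{-\gamma_2T}$, and $|t-t_\sigma|\le S+T$ always. Thus, for fixed $S$ and $T\to\infty$,
$$
\vartheta\to\tanh(\gamma_1S/2),\qquad\xi\le Ce^{-\gamma_2T}e^{\gamma_1(S+T)}\big(1+(S+T)^2\big)\to0.
$$
If $\Gamma=\{\gamma_1\}$, then $\vartheta=\tanh(\gamma_1S/2)$ and $\xi=0$ exactly.

**The parameters.** For large $R$, choose a rational $a>0$ with
$$
R^2-2\le a^2+80t_+\le R^2-1.
$$
We may then take $A=2+80S$, so $C_0$ depends on neither $T$ nor $R$. Now make three choices in order:

1. Choose a rational $S$ with $\tanh(\gamma_1S/2)^{80}\ge1-\eta/5$.
2. Choose an integer $T$ with $\vartheta^{80}\ge1-2\eta/5$, $\xi\le1$ and $C_0\sqrt\xi\le\eta/5$.
3. Choose $R_0$ so that $a/R\ge1-\eta/5$ whenever $R\ge R_0$.

By (5), a solution with $y_0=1$ has $\mathbb E_{\mu_y}l\ge1-3\eta/5-o(1)$. If the circuit is unsatisfiable, Lemma 3.4 with $\psi=-\sigma_1$ gives
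$$
\mathbb E_\mu l\le-\frac aR\vartheta^{80}+C_0\sqrt\xi+o(1)\le-1+\frac{4\eta}5+o(1)
$$
for every $\mu$ considered in Lemma B.1. That lemma proves (b).

**The Gaussian case.** If $\pi=\delta_\gamma$ with $\gamma$ rational, the law $\omega$ above has two atoms and $\omega_M$ is computable in polynomial time. So the gap in (b) is uniformly hard.

For arbitrary $R>0$, choose positive rationals $a,t_0$ with $a^2+160t_0<R^2$. Let $\omega$ put masses in the ratio $e^{\gamma t_0}:1$ on $(+1,2t_0)$ and $(-1,t_0)$. Assumption 3.2 holds, and $\xi=0$ for $t_+=2t_0$, $t_-=t_0$. The same argument gives (c) with $g=\frac a{2R}\tanh(\gamma t_0/2)^{80}$. ∎

### B.4 Proof of Theorem 4.2

Choose a rational $b>0$ with $81b^2<R^2$. Under $\omega$, let $\sigma$ be uniform and $t=b^2$. For $l=\pm\operatorname{dist}(\cdot,E)$, take $a=\pm b/2$ with the same sign. Assumption 3.2 holds for every radial kernel. With $t_+=t_-=b^2$ and any admissible $I$, we have $\xi=0$. Set
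$$
E=\{x:\ x_1=-b/2,\ z_p^+=0\text{ for all }p\},\qquad N_+(\sigma)=\mathbf 1_{a\sigma_1<0}+\#\{p\ge2:\sigma_p=1\}.
$$
Under $\mu_y$, we have $\operatorname{dist}(x,E)=b\sqrt{N_+}+o(1)$. Also, $\sigma$ has density $1+(-1)^{y_0}\sigma_1\cdots\sigma_L$ with respect to the uniform law on $\{\pm1\}^L$. Consequently,
$$
\mathbb E_{\mu_y}l=m-(-1)^{y_0}b\kappa+o(1),\qquad\kappa=2^{-L}\sum_{i=0}^L\binom Li(-1)^{L-i}\sqrt i,
$$
where the constant $m$ is the mean of $\pm b\sqrt{N_+}$ under the uniform law.

There is a constant $c_0>0$ such that $\sqrt i=c_0\int_0^\infty(1-e^{-is})s^{-3/2}ds$ for all integers $i\ge0$. Since $L$ is odd,
$$
\kappa=2^{-L}c_0\int_0^\infty(1-e^{-s})^Ls^{-3/2}\,ds>0.
$$

Suppose the circuit is unsatisfiable and $\mu$ is as in Lemma B.1. On $G$,
$$
\big|\operatorname{dist}(x,E)-b\sqrt{N_+(\sigma)}\big|\le C\big(J^{1/4}+M^{-1/2}\big).
$$
Lemma 3.4 with $\xi=0$ and $\psi=\sqrt{N_+}/9$ therefore gives $\mathbb E_\mu l=m-b\kappa+o(1)$. By Lemma B.1, the gap $(m-b\kappa/2,\ m+b\kappa/2)$ is uniformly hard. ∎

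## C PROOFS OF THE RESULTS IN SECTION 5

### C.1 Proof of Proposition 5.1

We use two results stated by Dvurechensky and Zhu (2024). The first is strong duality (their Lemma 2.1, following Zhu et al., 2021):
$$
Z(\theta)=\inf_f\Big\{\mathbb E_{\hat\mu}f+\epsilon\|f\|+\sup_{x\in B}\big(l(\theta;x)-f(x)\big)\Big\}.\tag{12}
$$
The second is the deterministic convergence theorem in their Appendix B, applied to a single comparison point. All Lipschitz constants in their Appendix C are at most one here. Thus, for $\theta\in\Theta$, any $f$, $\|h\|\le1$, and any $\mu$ with a continuous positive density, the averaged iterates satisfy
$$
F(\bar\theta_N,\bar f_N,\mu,h)-F(\theta,f,\bar\mu_N,\bar h_N)\le\frac8N\Big(\theta^2+\|f\|^2+2\operatorname{KL}(\mu\,|\,\mathrm{Unif})+\|h\|^2\Big).\tag{13}
$$

Let $\theta$ minimize $Z$, and let $f$ attain (12) to within $1/N$. Then $F(\theta,f,\bar\mu_N,\bar h_N)\le\min Z+1/N$. Since $\mathbb E_{\hat\mu}f+\sup(l-f)\ge\mathbb E_{\hat\mu}l\ge-1$, we also have $\|f\|\le3/\epsilon$.

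We choose $\mu$ by smoothing, as in Chizat (2022). Take a feasible $\mu^*$ that attains $Z(\bar\theta_N)$ to within $1/N$, and set $\mu'=(1-1/N)\mu^*+\hat\mu/N$. Let $X\sim\mu'$, and let $Y$ be independent with density proportional to $(R^2-|y|^2)_+$. For $s\in(0,1)$, put
$$
\mu=(1-s)\operatorname{Law}\big((1-s)X+sY\big)+s\,\mathrm{Unif}.
$$
The density of $\mu$ is continuous, positive, and at most $(d+2)s^{-d}$ times the uniform density.

Since $\|k(x,\cdot)-k(x',\cdot)\|^2\le2|x-x'|^2\int\gamma\,d\pi$, we have $\operatorname{MMD}(\mu,\mu')\le C_1s$ for a constant $C_1\ge1$ depending only on $k$ and $R$. With $s=\epsilon/(C_1N)$, it follows that
$$
\operatorname{MMD}(\mu,\hat\mu)\le\epsilon,\qquad\mathbb E_\mu l(\bar\theta_N;x)\ge Z(\bar\theta_N)-7/N,\qquad\operatorname{KL}(\mu\,|\,\mathrm{Unif})\le Cd\log(N/\epsilon).
$$
Finally, take $h=\epsilon^{-1}\int k(x,\cdot)\,d(\mu-\hat\mu)$. Then $\|h\|\le1$ and $F(\bar\theta_N,\bar f_N,\mu,h)=\mathbb E_\mu l(\bar\theta_N;x)$. Substituting into (13) proves the claim. ∎

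### C.2 Proof of Corollary 5.2

We have $Z(\theta)=\theta V$, with $V$ as in Theorem 4.1. If $V\ge1-\eta$, the suboptimality of $\theta$ is at least $\theta(1-\eta)$. If $V\le-1+\eta$, it is at least $(1-\theta)(1-\eta)$. A decision as in (i) therefore satisfies $\theta<1/2$ in the first case and $\theta>1/2$ in the second. This distinguishes the hard gap.

For (ii), Proposition 5.1 with $N=(n+d)^2$ shows that the suboptimality of $\bar\theta_N$ tends to zero as $n\to\infty$, uniformly in $d$. On the large instances produced by Lemma B.1, we thus have $\bar\theta_N<0.01$ in the first case and $\bar\theta_N>0.99$ in the second. An approximation with error $0.49$ again distinguishes the gap. The statement for Gaussian kernels follows in the same way from Theorem 4.1(c). ∎
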